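# The Minimax Variance Bound for Online Portfolio Selection With Bounded Returns: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Variance bounds in online portfolio selection guarantee regret of order $N\log Q$ on $N$ assets with cumulative variance $Q$. This paper determines how far they can be improved when every return lies in $[-1/2,1/2]$. For each closed, convex, long-only feasible set that is invariant under relabeling the assets, we characterize the minimax regret up to absolute multiplicative and additive constants. On the simplex, for $Q\ge1$, it is $\Theta(N\log(1+Q^{1/3}/N))$. The regret therefore grows as the cube root of the variance until $Q$ reaches $N^3$. Optimistic Follow-the-Regularized-Leader (OFTRL) with a fixed convex regularizer and zero, lag-1, or historical-average predictions cannot attain this rate: an explicit market forces regret $\Omega(N\log(1+Q^{1/2}/N))$. A regularizer built from the sample covariance matrix closes the gap. The optimal rate extends to all time intervals at an additive cost of $\log T$ over $T$ periods. On the simplex, this cost is necessary even on intervals of zero variance, for any strategy with static regret at most $\sqrt T$ on returns in the Euclidean unit ball.**

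***Index Terms*—Minimax regret, optimistic follow-the-regularized-leader, strongly adaptive regret, universal portfolio, volumetric barrier.**

## I. Introduction

Online portfolio selection grew out of Kelly's growth criterion [1] and Cover's universal portfolio [2]. Its performance measure is the regret, the shortfall in log wealth against the best constant rebalanced portfolio. For a fixed number $N$ of assets and a long horizon $T$, the optimal regret has order $N\log T$ [3]. The Online Newton Step attains this order when gradients are bounded [4].

The horizon is a crude measure of difficulty, since a long but calm market is easy to learn. Hazan and Kale [5] replaced $T$ by the cumulative variance $Q$ and proved an $O(N\log Q)$ bound for Follow-the-Regularized-Leader (FTRL). Their work on linear losses gives a dimension-free $O(\sqrt Q)$ bound in the variance of the gradients [6]. Later results exploit predictions and gradual variation [7], [8], including without bounded gradients [9]. Shi and Palomar [10] studied Optimistic FTRL (OFTRL) with the historical average as its prediction and obtained $O(N\log(Q+\log T))$, with $Q$ the gradient variance. They combined it with a strongly adaptive meta-algorithm [11], [12] to form SAOFTRL.

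These bounds leave the joint dependence on $N$ and $Q$ undetermined. The lower bound in [3] lets $T$ grow with $N$ fixed, whereas a portfolio often contains many assets and observes little variance, especially within a short lookback window. We show that both known rates are then polynomially loose. At $Q=N^2$, the better of them is of order $N$, while the minimax regret on the simplex is of order $N^{2/3}$. To our knowledge, neither this upper bound nor the matching lower bound was known.

Our arguments build on several earlier ideas. The log-determinant regularizer adapts VB-FTRL of Jézéquel et al. [13], which uses Vaidya's volumetric barrier [14] to obtain $O(N\log(T+N))$ regret for unrestricted returns. The closest precedent for the cube root is due to Gerchinovitz [15, Proposition 1], using the prior of [16]. When tuned for an $\ell_1$ ball, that square-loss regression bound gives the cube root of the trace of the uncentered Gram matrix. Its forecaster sees the features before predicting and need not choose a feasible weight vector, so it does not define a portfolio. Our lower bounds use Shtarkov's sum [17] and the observation of Zimmert et al. [18] that the stability terms of FTRL also bound its regret from below. The latter work treats the log-barrier with unbounded gradients.

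For returns in $[-1/2,1/2]$, our contributions are the following:

- We prove a lower bound for all strategies on every symmetric, convex, long-only feasible set. On the simplex it has order $N\log(1+Q^{1/3}/N)$ for $Q\ge 1$.
- We match it, up to absolute constants, with a deterministic algorithm that knows neither $Q$ nor $T$.
- We construct a market showing that, on the simplex, OFTRL with a fixed convex regularizer and fading predictions can reach the exponent $1/2$ but not $1/3$.
- We extend the upper bound to all intervals and show when the additional $\log T$ is unavoidable.

Section II fixes the setting. Section III states the minimax rate and proves the lower bound, and Section IV gives the matching algorithm. Section V treats fixed regularizers, Section VI treats intervals, and Section VII concludes.

## II. Preliminaries

### A. Regret and Variance

Let $N\ge2$, let $\Delta_N$ be the probability simplex, and let $\mathbf e_i$ be its vertices. In period $t$, a strategy chooses $\mathbf b_t\in\mathcal W$, observes the return vector $\mathbf r_t$, and incurs the loss $f_t(\mathbf b_t)$, where $f_t(\mathbf b)=-\log(1+\mathbf r_t^\top\mathbf b)$. A *market* is a finite sequence of return vectors. Two assumptions hold throughout.

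*Assumption 1:* Every return vector lies in $[-1/2,1/2]^N$.

*Assumption 2:* The set $\mathcal W\subseteq\Delta_N$ is closed, convex, invariant under permutations of the coordinates, and contains more than one point.

Examples are the simplex and its intersections with uniform position limits or $\ell_p$ constraints. Replacing any group of coordinates of a feasible portfolio by their average preserves feasibility. In particular, $\mathbf 1/N\in\mathcal W$.

For an interval $I$ with mean return $\bar{\mathbf r}_I$, the regret and the variance are

$$R_I=\sum_{t\in I}f_t(\mathbf b_t)-\min_{\mathbf u\in\mathcal W}\sum_{t\in I}f_t(\mathbf u),\qquad Q_I=\sum_{t\in I}\|\mathbf r_t-\bar{\mathbf r}_I\|_2^2 .$$

The minimax regret $R^\star(\mathcal W,Q)$ is the infimum over strategies of the supremum of $R_{[T]}$ over markets of any length $T$ with $Q_{[T]}\le Q$. By Jensen's inequality, replacing a randomized portfolio by its mean does not increase the expected loss on a given market. Lower bounds therefore need only treat deterministic strategies.

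We use the variance of the returns, as in [5], because it does not depend on the strategy. Section IV-C covers the gradient variance used in [10].

### B. Notation

All constants hidden in $O$, $\Omega$, and $\Theta$ are absolute. We write

$$\Lambda_\gamma(N,Q)=N\log\left(1+Q^\gamma/N\right).$$

The *active weights* of $\mathbf u\in\mathcal W$ are $\mathbf a=\mathbf u-\mathbf 1/N$, and $B$ is the maximum of $\|\mathbf a\|_2$ over $\mathcal W$. We often use that, for $x\geq 0$, $\log(1+cx)\ge c\log(1+x)$ when $0\le c\le1$, with the reverse inequality when $c\ge1$.

## III. Minimax Regret

In this section, we state the characterization and prove its lower half.

### A. Main Result

The rate is the value of an allocation problem, in which the market picks a comparator and divides its variance among the assets:

$$\Gamma(\mathcal W,Q)=\max_{\mathbf u\in\mathcal W}\ \max_{\mathbf v\ge0,\ \mathbf 1^\top\mathbf v\le Q}\ \sum_{i=1}^N\log\left(1+|a_i|\sqrt{v_i}\right).\tag{1}$$

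*Theorem 1:* Under Assumptions 1 and 2, there is an absolute constant $c_0$ such that, for all $Q\ge0$,

$$\tfrac1{15}\,\Gamma(\mathcal W,Q)\le R^\star(\mathcal W,Q)\le c_0\left(1+\Gamma(\mathcal W,Q)\right).\tag{2}$$

The lower bound holds already on markets with $\sum_t\|\mathbf r_t\|_2^2\le Q$ and $\|\mathbf r_t\|_2\le1$. The upper bound is attained by Algorithm 1, which uses neither $Q$ nor $T$.

*Corollary 1:* Let $\mathcal W_\kappa=\{\mathbf b\in\Delta_N:\max_i b_i\le\kappa\}$ with $2/N\le\kappa\le1$. Then

$$\Gamma(\mathcal W_\kappa,Q)=\Theta\left(\min\left\{\sqrt{\kappa Q},\ \Lambda_{1/3}(N,Q)\right\}\right).$$

In particular, under Assumption 1 and for $Q\ge1$,

$$R^\star(\Delta_N,Q)=\Theta\left(N\log\left(1+Q^{1/3}/N\right)\right).\tag{3}$$

The proof is in Appendix A. With position limits, the rate is $\sqrt{\kappa Q}$ up to $Q=\kappa^{-3}$, then $Q^{1/3}$ up to $Q=N^3$, and only then logarithmic. If $\|\mathbf r_t\|_2\le1$, then $Q_{[T]}\le T$, so regret $O(T^{1/3})$ is achievable with any number of assets.

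### B. Lower Bound

The construction repeats a two-asset experiment on disjoint pairs.

*Lemma 1:* Fix assets $i\ne j$, $a\in[0,1]$, and $v>0$. Let $n=\lceil2v\rceil$ and $\eta=\sqrt{v/(2n)}\le1/2$. For any deterministic strategy and any past history, there are $n$ further returns of the form $\pm\eta(\mathbf e_i-\mathbf e_j)$ and a number $\xi\in[-a,a]$ with the following property. On those periods, the regret against every $\mathbf u$ with $u_i-u_j=\xi$ is at least

$$\log\left(1+a\sqrt{v/6}\right).$$

The squared norms of these returns sum to $v$.

The proof is in Appendix B. To deduce the lower bound in (2), take $\mathbf u$ and $\mathbf v$ attaining $\Gamma=\Gamma(\mathcal W,Q)>0$. The active weights of one sign contribute at least $\Gamma/2$ to (1). Keep the $\lfloor N/2\rfloor$ largest of their positive contributions, or all of them if there are fewer. Since $\lfloor N/2\rfloor\ge N/3$, the resulting index set $J$ contributes at least $\Gamma/6$.

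Average the coordinates of $\mathbf u$ outside $J$. Active weights sum to zero, so the averaged ones have the sign opposite to those in $J$. Match each $i\in J$ to a distinct $\pi(i)\notin J$. Then $|u_i-u_{\pi(i)}|\ge|a_i|$. The pairs can be swapped independently within $\mathcal W$. By convexity, any choice of differences $\xi_i\in[-|a_i|,|a_i|]$, $i\in J$, is realized by a single feasible portfolio.

Apply Lemma 1 to the pairs in succession, with parameters $|a_i|$ and $v_i$. The resulting market satisfies $Q_{[T]}\le\sum_t\|\mathbf r_t\|_2^2\le Q$, and

$$R_{[T]}\ge\sum_{i\in J}\log\left(1+|a_i|\sqrt{v_i/6}\right)\ge\frac{\Gamma}{6\sqrt6}\ge\frac\Gamma{15}.$$

## IV. Matching Algorithm

In this section, we prove the upper bound in (2). We keep a historical-average prediction, as proposed in [10], and change the regularizer.

### A. Volumetric OFTRL

*a) Relative Returns:* Put $\mathbf x_t=\mathbf r_t/(1+\mathbf 1^\top\mathbf r_t/N)$. On the cube of Assumption 1, the Jacobian of $\mathbf r\mapsto\mathbf x$ has norm at most $2+4\|\mathbf r\|_2/\sqrt N\le4$. Hence the cumulative variance of the $\mathbf x_t$ is at most $16Q_{[T]}$.

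*b) Overweights and Underweights:* For $\mathbf z=(\mathbf z^+,\mathbf z^-)$, define

$$\mathbf b(\mathbf z)=\mathbf 1/N+\mathbf z^+-\mathbf z^-,\qquad\mathcal Z=\{\mathbf z\in[0,1]^{2N}:\mathbf b(\mathbf z)\in\mathcal W\}.$$

Let $\mathbf y_t=(\mathbf x_t,-\mathbf x_t)$ and $\ell_t(\mathbf z)=-\log(1+\mathbf y_t^\top\mathbf z)$. On $\mathcal Z$,

$$1+\mathbf y_t^\top\mathbf z=\frac{1+\mathbf r_t^\top\mathbf b(\mathbf z)}{1+\mathbf 1^\top\mathbf r_t/N}\in[1/3,3].\tag{4}$$

Thus $\ell_t(\mathbf z)$ and $f_t(\mathbf b(\mathbf z))$ differ by a constant and give the same regret.

*c) Regularizer:* The sample mean and the scatter matrix are

$$\mathbf m_{t+1}=\frac1t\sum_{s\le t}\mathbf y_s,\qquad\mathbf C_t=\sum_{s\le t}(\mathbf y_s-\mathbf m_{t+1})(\mathbf y_s-\mathbf m_{t+1})^\top .$$

The matrix $\mathbf C_T$ has rank at most $N$ and trace at most $32Q_{[T]}$. For a scale $\sigma>0$, let $\mathbf S(\mathbf z)=\operatorname{diag}(\sigma+z_i)$ and $h(x)=x-\log(1+x)$, and set

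$$\Psi_t(\mathbf z)=90\log\det\left(\mathbf I+\mathbf S(\mathbf z)\mathbf C_t\mathbf S(\mathbf z)\right)+270\sum_{i=1}^{2N}h(z_i/\sigma).\tag{5}$$

Starting from $\mathbf z_1=\mathbf 0$, an instance plays $\mathbf b(\mathbf z_t)$ and updates

$$\mathbf z_{t+1}=\arg\min_{\mathbf z\in\mathcal Z}\ \sum_{s\le t}\ell_s(\mathbf z)-\log(1+\mathbf m_{t+1}^\top\mathbf z)+\Psi_t(\mathbf z).\tag{6}$$

Appendix D shows that (6) is a convex program.

**Algorithm 1** Volumetric OFTRL

1. For $j=0,\dots,\lceil\log_2N\rceil$, start an instance of (5)–(6) with scale $\sigma_j=2^{-j}B$.
2. Give instance $j$ initial wealth proportional to $2^{-j-1}$.
3. In each period, play the wealth-weighted average of the instances' portfolios, then update every instance and its wealth.

### B. Regret Analysis

We first analyze (6) for a general regularizer. Let $\mathcal D_\varphi(\mathbf z,\mathbf w)=\varphi(\mathbf z)-\varphi(\mathbf w)-\nabla\varphi(\mathbf w)^\top(\mathbf z-\mathbf w)$.

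*Lemma 2:* Let $\Psi_t(\mathbf z)=\varphi(\mathbf z)+90\log\det(\mathbf D(\mathbf z)+\mathbf C_t)$, where $\varphi$ and $\mathbf D\succ0$ are smooth near $\mathcal Z$. Suppose that, on $\mathcal Z$,

1. $\log\det(\mathbf D(\cdot)+\mathbf C)$ is convex for every $\mathbf C\succeq0$, and
2. $\mathcal D_\varphi(\mathbf z,\mathbf w)\ge\min\{18,\ (\mathbf z-\mathbf w)^\top\mathbf D(\mathbf z)(\mathbf z-\mathbf w)/18\}$.

Then (6) satisfies, for every $\mathbf z\in\mathcal Z$,

$$\sum_{t=1}^T\left[\ell_t(\mathbf z_t)-\ell_t(\mathbf z)\right]\le\Psi_T(\mathbf z)-\min_{\mathcal Z}\Psi_1+O\left(1+\log(1+B^2Q_{[T]})\right).$$

To specialize this bound to (5), define

$$H(x)=\min\{x,x^2\},\qquad A(\sigma)=\max_{\mathbf u\in\mathcal W}\sum_{i=1}^NH(|a_i|/\sigma).$$

*Proposition 1:* The instance with scale $\sigma$ satisfies, with $Q=Q_{[T]}$,

$$R_{[T]}\le360A(\sigma)+90N\log\left(1+\frac{64\sigma^2Q}N\right)+O\left(1+\log(1+B^2Q)\right).\tag{7}$$

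The proofs are in Appendices C and D. The cube root can be read from (7). Since $A(\sigma)\le2/\sigma$, the first two terms are $O(1/\sigma+\sigma^2Q)$, and they balance at $\sigma=Q^{-1/3}$. The next lemma, proved in Appendix E, shows that the best scale matches (1) on every feasible set.

*Lemma 3:* Let $k=\lfloor\Gamma(\mathcal W,Q)/\log2\rfloor+1$. There is $\sigma\in[B/N,B]$ such that

$$A(\sigma)\le5k,\qquad N\log(1+\sigma^2Q/N)\le4k .$$

Moreover, $\log(1+B^2Q)\le2\Gamma(\mathcal W,Q)$.

Apply Lemma 3 with $Q=Q_{[T]}$ and choose the grid point $\sigma_j\in(\sigma/2,\sigma]$. Then $A(\sigma_j)\le4A(\sigma)\le20k$, so instance $j$ has regret $O(k)$ by (7).

The wealth of Algorithm 1 is the sum of the instances' wealths. Its regret therefore exceeds that of instance $j$ by at most $(j+1)\log2\le2^j$. The function $x\mapsto H(\sqrt x)$ is concave and vanishes at zero, hence is subadditive. This gives $2^j=H(B/\sigma_j)\le A(\sigma_j)\le20k$. Since $\Gamma$ is nondecreasing in $Q$, Theorem 1 follows.

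### C. Gradient Variance

The bound in [10] uses the cumulative variance $Q^{\mathrm g}$ of the gradients $\mathbf g_t=\nabla f_t(\mathbf b_t)$. Since $\|\mathbf g_t\|_2\le2\|\mathbf r_t\|_2$, the hard markets of Theorem 1, and of Theorem 2 below, have $Q^{\mathrm g}\le4Q$ for every strategy. Both lower bounds thus apply to $Q^{\mathrm g}$.

For the upper bound, form $\mathbf m_{t+1}$ and $\mathbf C_t$ from $(\mathbf g_s,-\mathbf g_s)$, and use the linear prediction $\mathbf m_{t+1}^\top\mathbf z$ in (6). The end of Appendix C shows that (7) then holds with $Q=Q^{\mathrm g}$. If a bound $Q^{\mathrm g}\le \bar Q$ is known in advance, one instance with the scale from Lemma 3 has regret $O(1+\Gamma(\mathcal W,\bar Q))$.

## V. Limits of Fixed Regularization

In this section, $\mathcal W=\Delta_N$. The OFTRL update in [10] minimizes the past losses, a predicted loss, and $\frac\beta2\|\mathbf b\|_2^2$. For linear losses on centrally symmetric sets, a well-chosen regularizer is known to give near-optimal regret [19]. We show that no fixed convex replacement for $\frac\beta2\|\mathbf b\|_2^2$ achieves (3).

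*Definition 1:* Let $\psi:\Delta_N\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. A deterministic strategy *follows* $\psi$ if, for every history and every $\epsilon>0$, appending sufficiently many periods of zero returns makes its next portfolio an $\epsilon$-minimizer of $\psi+\sum_sf_s$.

This covers FTRL. It also covers OFTRL with any *fading* prediction, meaning one whose predicted loss tends uniformly to zero while prices stand still. The zero, lag-1, and historical-average predictions of [10] all fade. The regularizer may depend on $N$ and $Q$.

*Theorem 2:* Let $Q\ge1$. The worst-case regret of any strategy that follows some $\psi$, over markets satisfying Assumption 1 and $\sum_t\|\mathbf r_t\|_2^2\le Q$, is

$$\Omega\left(N\log\left(1+Q^{1/2}/N\right)\right).\tag{8}$$

Conversely, some strategy that follows $\frac\beta2\|\mathbf b\|_2^2$, with $\beta=\min\{N,\sqrt Q\}$, has regret $O(\Lambda_{1/2}(N,Q))$ whenever $Q_{[T]}\le Q$.

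The proof is in Appendix F. The hard market is a sequence of bubbles, in which one asset at a time rises for $n$ periods and then falls for $n$ periods. A regularizer compatible with regret $R$ must let the strategy join every bubble whose length is a large multiple of $R$. The strategy then loses a constant per bubble. With enough assets, the budget pays for order $Q/R$ bubbles, which forces $R=\Omega(\sqrt Q)$.

For plain FTRL, the construction uses at most $4Q$ periods. Hence, when $\|\mathbf r_t\|_2\le1$ and $N\ge\sqrt T$, FTRL has worst-case regret $\Omega(\sqrt T)$ even if $\psi$ is tuned to $T$, while Algorithm 1 has regret $O(T^{1/3})$. Theorem 2 concerns a single instance. It makes no claim about ensembles or time-varying regularizers.

## VI. Strongly Adaptive Regret

On an interval $I$ of length $\tau$, the guarantee of SAOFTRL [10, Eqs. (5), (15)] has order

$$\sqrt{\tau\log T}+\log\tau\cdot N\log(Q^{\mathrm g}_I+\log\tau).$$

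Combining Algorithm 1 with the restart scheme of Hazan and Seshadhri [20] leaves only an additive logarithm above the minimax rate. Such logarithms are known to be necessary for expert advice [21]. A change of measure, similar to the one used for bandits in [11], shows that here the logarithm persists on intervals of zero variance.

*Theorem 3:* Under Assumptions 1 and 2, the following hold.

1. There is a strategy such that, for every interval $I=[q,s]$,
$$R_I\le c_0\left(1+\Gamma(\mathcal W,Q_I)\right)+\log s .$$
2. Let $\mathcal W=\Delta_N$ and $T\ge2^{18}$. Suppose a strategy has $R_{[T]}\le\sqrt T$ on all markets of length $T$ with $\|\mathbf r_t\|_2\le1$. Then one such market has an interval $I$ with
$$Q_I=0\quad\text{and}\quad R_I\ge\tfrac14\left\lfloor\log_2(\sqrt T/256)\right\rfloor .$$

*Proof:* For the first part, start a new copy of Algorithm 1 in each period $t$, and fund it with a fraction $1/t$ of the wealth of every older copy. The copy started at $q$ receives a fraction $1/q$ of the total wealth. Later withdrawals up to time $s$ multiply its wealth by $\prod_{t=q+1}^s(1-1/t)=q/s$. The total growth over $I$ is thus at least $1/s$ times the growth of that copy's portfolios. Theorem 1 gives the claim.

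For the second part, draw $\mathbf r_t=\pm\frac12(\mathbf e_1-\mathbf e_2)$ with independent fair signs, and put $\xi_t=b_{t,1}-b_{t,2}$. The equal-weight portfolio has zero loss, while

$$\mathbb Ef_t(\mathbf b_t)=-\tfrac12\mathbb E\log(1-\xi_t^2/4)\ge\mathbb E\xi_t^2/8 .$$

Hence $\sum_t\mathbb E\xi_t^2\le8\sqrt T$. Let $L=\lfloor\log_2(\sqrt T/256)\rfloor$. There are at least $T/(2L)$ disjoint intervals of length $L$, so one of them, $I$, satisfies $\sum_{t\in I}\mathbb E\xi_t^2\le16L/\sqrt T$.

All signs in $I$ are positive with probability $2^{-L}\ge256/\sqrt T$. Some realization in this event has $\sum_{t\in I}\xi_t^2\le L/16$, and therefore $\sum_{t\in I}\xi_t\le L/4$. On this interval $Q_I=0$, the strategy gains at most $L/8$, and asset 1 gains $L\log(3/2)$. The difference exceeds $L/4$. □

The strategy of the first part meets the hypothesis of the second once $T$ exceeds an absolute constant. It solves $O(t\log N)$ convex programs in period $t$, compared with $O(\log t)$ for SAOFTRL.

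## VII. Conclusion and Future Directions

For returns in $[-1/2,1/2]$ and symmetric, convex, long-only constraints, the allocation problem (1) determines the best possible variance bound up to constants. On the simplex, the optimal exponent is $1/3$, whereas fixed convex regularizers with fading predictions stop at $1/2$.

Our constants are not optimized, and we have not tested the algorithm on market data. The sharp constant in the cube-root regime remains open, as do asymmetric constraints, short selling, and returns that approach a total loss.

## Appendix

### A. Proof of Corollary 1

On $\mathcal W_\kappa$ we have $\|\mathbf a\|_2^2\le\|\mathbf u\|_2^2\le\kappa$, so Cauchy–Schwarz gives $\Gamma\le\sqrt{\kappa Q}$. Since $\|\mathbf a\|_1\le2$, Hölder's inequality gives $\sum_i|a_i|^{2/3}v_i^{1/3}\le2Q^{1/3}$. The bound $\log(1+x)\le\frac32\log(1+x^{2/3})$ and Jensen's inequality then yield $\Gamma\le3\Lambda_{1/3}$.

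For the reverse direction, let $q=Q^{1/3}$, $x\in[1/\kappa,N/2]$, and $k=\lfloor x\rfloor\ge x/2$. Give $k$ assets the active weight $1/(2x)$ and the variance $Q/k$, and spread the offsetting weight equally over the other assets. This portfolio lies in $\mathcal W_\kappa$, so

$$\Gamma\ge\frac x4\log\left(1+(q/x)^{3/2}\right).$$

Let $x$ be the point of $[1/\kappa,N/2]$ nearest to $q$.

- If $q<1/\kappa$, the bound is at least $\frac{\log2}4\sqrt{\kappa Q}$.
- If $x=q$, it equals $\frac{\log2}4q\ge\frac{\log2}4\Lambda_{1/3}$.
- If $q>N/2$, it is at least $\Lambda_{1/3}/8$.

Finally, $\log2\le\Lambda_{1/3}\le\sqrt Q$ for $Q\ge1$, so (3) follows from (2) with $\kappa=1$. □

### B. Proof of Lemma 1

Choose the $n$ signs independently and uniformly. The strategy's wealth factor over these periods has mean one. If $k$ signs are positive, a comparator with difference $\xi$ has wealth factor $2^np^k(1-p)^{n-k}$, where $p=(1+\eta\xi)/2$. The best comparator's wealth factor therefore has mean

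$$M=\sum_{k=0}^n\max_{p\in[p_-,p_+]}\beta_k(p),\qquad\beta_k(p)=\binom nkp^k(1-p)^{n-k},$$

with $p_\pm=(1\pm\eta a)/2\in[1/4,3/4]$. Consequently, some sign sequence gives regret at least $\log M$.

Each $\beta_k$ is unimodal. Twice its maximum on an interval thus equals the sum of its two endpoint values and its total variation there. Since $\beta_k'(p)=\beta_k(p)(k-np)/(p(1-p))$,

$$M=1+\frac12\int_{p_-}^{p_+}\frac{\mathbb E|X_p|}{p(1-p)}\,dp,$$

where $X_p$ is a centered binomial variable with parameters $n$ and $p$.

Put $\omega=p(1-p)\in[3/16,1/4]$. Then $\mathbb EX_p^2=n\omega$ and

$$\mathbb EX_p^4=3(n\omega)^2+n\omega(1-6\omega)\le3(n\omega)^2 .$$

Hölder's inequality gives $\mathbb E|X_p|\ge(\mathbb EX_p^2)^{3/2}/(\mathbb EX_p^4)^{1/2}\ge\sqrt{n\omega/3}$. The integrand is therefore at least $2\sqrt{n/3}$, and

$$M\ge1+\eta a\sqrt{n/3}=1+a\sqrt{v/6}.$$

The squared norms of the returns sum to $2\eta^2n=v$. □

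### C. Proof of Lemma 2

Let $P_t=\sum_{s\le t}\ell_s+\Psi_t$ and $\Phi_t=\min_{\mathcal Z}P_t$. Fix $t\ge2$ and $\mathbf z\in\mathcal Z$, and abbreviate

$$n=t-1,\quad\mathbf w=\mathbf z_t,\quad\mathbf d=\mathbf z-\mathbf w,\quad\mathbf m=\mathbf m_t,\quad\boldsymbol\delta=\mathbf y_t-\mathbf m .$$

We use two standard identities, which play the role of [10, Lemma 1]:

$$\sum_{s\le n}\mathbf y_s\mathbf y_s^\top=\mathbf C_n+n\,\mathbf m\mathbf m^\top,\qquad\mathbf C_t=\mathbf C_n+\frac nt\boldsymbol\delta\boldsymbol\delta^\top .$$

By (4), $\nabla^2\ell_s\succeq\mathbf y_s\mathbf y_s^\top/9$. The first identity and condition 1 give

$$\mathcal D_{P_n}(\mathbf z,\mathbf w)\ge\tfrac1{18}\mathbf d^\top\mathbf C_n\mathbf d+\tfrac n{18}(\mathbf m^\top\mathbf d)^2+\mathcal D_\varphi(\mathbf z,\mathbf w).\tag{9}$$

Let $\alpha^2=\boldsymbol\delta^\top(\mathbf D(\mathbf z)+\mathbf C_n)^{-1}\boldsymbol\delta$. The second identity gives $\Psi_t(\mathbf z)-\Psi_n(\mathbf z)\ge90\log(1+\alpha^2/2)$. Combining this with the convexity of $\ell_t$ and the first-order optimality inequality for $\mathbf w$ in (6), we obtain

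$$P_t(\mathbf z)-P_n(\mathbf w)-\ell_t(\mathbf w)\ge\boldsymbol\zeta^\top\mathbf d+\mathcal D_{P_n}(\mathbf z,\mathbf w)+90\log(1+\alpha^2/2).\tag{10}$$

Here $\boldsymbol\zeta$ is the true gradient minus the predicted gradient at $\mathbf w$:

$$\boldsymbol\zeta=-\frac{\boldsymbol\delta}{1+\mathbf y_t^\top\mathbf w}+\frac{(\boldsymbol\delta^\top\mathbf w)\,\mathbf m}{(1+\mathbf y_t^\top\mathbf w)(1+\mathbf m^\top\mathbf w)} .$$

The range in (4) also holds with the average $\mathbf m$ in place of $\mathbf y_t$. Hence $|\boldsymbol\delta^\top\mathbf w|\le3$, $|\boldsymbol\delta^\top\mathbf d|\le6$, and

$$|\boldsymbol\zeta^\top\mathbf d|\le3|\boldsymbol\delta^\top\mathbf d|+9|\boldsymbol\delta^\top\mathbf w|\,|\mathbf m^\top\mathbf d| .$$

The second term is at most $\frac n{18}(\mathbf m^\top\mathbf d)^2+\frac{365}n(\boldsymbol\delta^\top\mathbf w)^2$. For the first term, Cauchy–Schwarz and the arithmetic–geometric mean inequality give

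$$\begin{aligned}3|\boldsymbol\delta^\top\mathbf d|&\le\min\left\{18,\ \tfrac{81}2\alpha^2+\tfrac1{18}\mathbf d^\top(\mathbf D(\mathbf z)+\mathbf C_n)\mathbf d\right\}\\&\le\min\left\{18,\tfrac{81}2\alpha^2\right\}+\mathcal D_\varphi(\mathbf z,\mathbf w)+\tfrac1{18}\mathbf d^\top\mathbf C_n\mathbf d,\end{aligned}$$

where the second line uses condition 2. Furthermore, $\min\{18,\frac{81}2\alpha^2\}\le90\log(1+\alpha^2/2)$. By concavity and monotonicity, it suffices to check this at $\alpha^2=4/9$, where $90\log(11/9)>18$.

Substituting these estimates and (9) into (10), and minimizing over $\mathbf z$, yields

$$\Phi_t\ge\Phi_{t-1}+\ell_t(\mathbf z_t)-\frac{365\,\nu_t}{t-1},\qquad\nu_t=\left((\mathbf y_t-\mathbf m_t)^\top\mathbf z_t\right)^2\le9.\tag{11}$$

Let $\bar{\mathbf x}_{t-1}$ be the mean of $\mathbf x_1,\dots,\mathbf x_{t-1}$. Then $\nu_t\le B^2\|\mathbf x_t-\bar{\mathbf x}_{t-1}\|_2^2$. Taking traces in the scatter recursion shows that $V=\sum_{t\ge2}\nu_t\le32B^2Q_{[T]}$. Splitting the next sum according to whether $t-1\le V$ gives

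$$\sum_{t=2}^T\frac{\nu_t}{t-1}\le9\left(1+\log(1+V)\right)+1 .$$

Finally, $\ell_1(\mathbf z_1)=0$, $\Phi_1\ge\min\Psi_1-\log3$, and $\Phi_T\le P_T(\mathbf z)$. Summing (11) proves the lemma. □

For the variant of Section IV-C, note that $\nabla\ell_s(\mathbf z_s)=(\mathbf g_s,-\mathbf g_s)$. The Hessian of $\ell_s$ dominates one ninth of the outer product of this vector, because $(1+\mathbf r_s^\top\mathbf b_s)/(1+\mathbf r_s^\top\mathbf b)\ge1/3$. Thus (9) and (10) hold with $\boldsymbol\zeta=\boldsymbol\delta=\nabla\ell_t(\mathbf z_t)-\mathbf m_t$. Since $|\boldsymbol\delta^\top\mathbf d|\le4$, inequality (11) holds without its last term. As $\operatorname{tr}\mathbf C_T=2Q^{\mathrm g}$, Appendix D then gives (7) with $Q=Q^{\mathrm g}$.

### D. Proof of Proposition 1

Up to a constant independent of $t$, the regularizer (5) has the form of Lemma 2 with

$$\mathbf D(\mathbf z)=\mathbf S(\mathbf z)^{-2},\qquad\varphi(\mathbf z)=90\sum_i\left[3z_i/\sigma-\log(\sigma+z_i)\right].$$

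For condition 1, expand the determinant in principal minors of $\mathbf C$:

$$\det(\mathbf D(\mathbf z)+\mathbf C)=\sum_{J\subseteq[2N]}\det(\mathbf C_{J^c,J^c})\prod_{i\in J}(\sigma+z_i)^{-2}.$$

This is a nonnegative combination of log-convex functions, so it is log-convex. In particular, (6) is a convex program.

For condition 2, let $\theta_i=(\sigma+z_i)/(\sigma+w_i)$. Then

$$\mathcal D_\varphi(\mathbf z,\mathbf w)=90\sum_i(\theta_i-1-\log\theta_i),\qquad\mathbf d^\top\mathbf D(\mathbf z)\mathbf d=\sum_i(1-1/\theta_i)^2 .$$

If some $\theta_i<1/3$, then $\mathcal D_\varphi\ge90(\log3-2/3)>18$. Otherwise, Taylor's theorem gives, for every $i$,

$$\theta_i-1-\log\theta_i\ge\frac{(\theta_i-1)^2}{2\max\{1,\theta_i\}^2}\ge\frac{(1-1/\theta_i)^2}{18}.$$

Lemma 2 therefore applies, with $\min\Psi_1=0$. Represent the comparator by the vector $\mathbf z$ of positive and negative parts of its active weights. Let $\mathbf K=\operatorname{diag}(1+z_i^2/\sigma^2)\succeq\mathbf I$. Since $\mathbf S(\mathbf z)^2\preceq2\sigma^2\mathbf K$,

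$$\begin{aligned}\log\det(\mathbf I+\mathbf S\mathbf C_T\mathbf S)&\le\log\det\mathbf K+\log\det(\mathbf K^{-1}+2\sigma^2\mathbf C_T)\\&\le\sum_i\log(1+z_i^2/\sigma^2)+N\log(1+64\sigma^2Q/N).\end{aligned}$$

The last step uses $\mathbf K^{-1}\preceq\mathbf I$ and the rank and trace of $\mathbf C_T$. Both $\log(1+x^2)$ and $h(x)$ are at most $H(x)$ for $x\ge0$, which gives (7). □

### E. Proof of Lemma 3

Note that $A$ is nonincreasing, $A(B)\le1$, and $\Gamma<k\log2$. If $Q=0$, take $\sigma=B$. Assume now that $Q>0$.

Choosing $\|\mathbf a\|_2=B$ and $v_i=Qa_i^2/B^2$ in (1) gives

$$\Gamma\ge\sum_i\log\left(1+a_i^2\sqrt Q/B\right)\ge\log(1+B\sqrt Q),$$

which implies the last claim.

Let $B_1$ be the maximum of $\|\mathbf a\|_1$ over $\mathcal W$, and set $s_0=B_1/N\in[B/N,B]$. In a maximizer, average the positive active weights, and separately average the rest. Every active weight then has magnitude at least $s_0/2$. Taking $v_i=Q/N$ gives

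$$\Gamma\ge N\log\left(1+\tfrac12s_0\sqrt{Q/N}\right)\ge\tfrac N4\log(1+s_0^2Q/N).\tag{12}$$

If $k>N/2$, the choice $\sigma=s_0$ works, because $A(s_0)\le B_1/s_0=N<2k$.

Suppose $k\le N/2$, and put $s=\sqrt{k/Q}$. No feasible portfolio has $k$ active weights of magnitude at least $s$, since assigning variance $Q/k$ to each would give $\Gamma\ge k\log2$. Fix $\mathbf u\in\mathcal W$.

*Large weights.* Let $J=\{i:a_i>s\}$ and $P=\sum_{i\in J}a_i$, so that $|J|<k$. Average the coordinates outside $J$, and then average those in $J$ together with $k-|J|$ of the others. This produces $k$ active weights equal to

$$\frac Pk\left(1-\frac{k-|J|}{N-|J|}\right)\ge\frac P{2k}.$$

Hence $P<2ks$. The same argument applies to the weights below $-s$. Together, the large weights contribute at most $4k$ to $\sum_iH(|a_i|/s)$.

*Small weights.* These contribute $Z=\sum_{|a_i|\le s}a_i^2/s^2$. Suppose $Z>k$, and assign them $v_i=Qa_i^2/(Zs^2)$. The numbers $|a_i|\sqrt{v_i}=(a_i^2/s^2)\sqrt{k/Z}$ are at most one and sum to $\sqrt{kZ}>k$. This gives $\Gamma>k\log2$, a contradiction.

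Thus $A(s)\le5k$. By (12) and $s^2Q=k$, the scale $\sigma=\max\{s_0,\min\{B,s\}\}$ satisfies both requirements. □

### F. Proof of Theorem 2

Let $R\geq 0$ be the strategy's worst-case regret. We may assume it is finite. Normalize $\min\psi=0$ and put

$$\rho=R+1,\qquad n_0=\lceil300\rho\rceil,\qquad K=\lfloor144\rho\rfloor+1 .$$

A *bubble of size $n$* on asset $i$ consists of $n$ returns $\mathbf e_i/2$ followed by $n$ returns $-\mathbf e_i/2$. Run bubbles of size $n_0$ on assets $1,\dots,N-1$ in turn. Repeat with size $10n_0$, then $100n_0$, and so on, stopping after $K$ bubbles. Asset $N$ always has zero return. We claim that this market has more than $4Q$ periods. Suppose that it does not.

*Step 1: A lower bound on the loss.* Consider any market with $L\le4Q$ returns of the form $\pm\mathbf e_i/2$. Before each one, insert enough zero returns that the strategy plays an $\epsilon$-minimizer, where $\epsilon=1/(8Q)$. The inserted periods contribute nothing to any loss, and $\sum_t\|\mathbf r_t\|_2^2\le Q$.

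Index the nonzero periods by $l$, with portfolios $\mathbf w_l$. Let $P_l=\psi+\sum_{j\le l}f_j$ and $\Phi_l=\min P_l$, and let $\mathbf w_{L+1}$ minimize $P_L$. Define

$$G_l=P_l(\mathbf w_l)+P_l(\mathbf w_{l+1})-2\Phi_l\ge0 .$$

Since $P_{l-1}(\mathbf w_l)\le\Phi_{l-1}+\epsilon$ and $P_l(\mathbf w_{l+1})\le\Phi_l+\epsilon$, we have $f_l(\mathbf w_l)\ge\Phi_l-\Phi_{l-1}+G_l-2\epsilon$. Summing gives

$$\sum_{l=1}^Lf_l(\mathbf w_l)\ge\Phi_L+\sum_{l=1}^LG_l-1.\tag{13}$$

*Step 2: The regularizer is small near each vertex.* Apply (13) to the market with $n_0$ returns $\mathbf e_i/2$, and compare with $\mathbf e_i$. A minimizer $\mathbf p^i$ of $P_{n_0}$ satisfies

$$\psi(\mathbf p^i)+n_0\left[\log\tfrac32-\log(1+p^i_i/2)\right]\le\rho .$$

The bracket is at least $(1-p_i^i)/3$. Hence $\psi(\mathbf p^i)\le n_0/300$ and $p_i^i\ge0.99$ for every $i\in[N]$.

*Step 3: The strategy joins every bubble.* Return to the bubble market. One rise and one fall of asset $j$ add $-\log(1-b_j^2/4)\in[b_j^2/4,\,b_j^2/3]$ to the cumulative loss. Just before a bubble of size $n$ on asset $i$, the cumulative loss $F$ therefore satisfies

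$$0\le F(\mathbf b)\le\frac n{27}b_i^2+\frac{10n}{27}\sum_{j\ne i,N}b_j^2 .$$

At the top of the bubble, the objective $P_l$ at $\mathbf p^i$ is at most

$$n\left(\tfrac1{300}+0.0371-\log1.495\right)\le-0.36n,$$

while at any $\mathbf b$ it is at least $-nb_i/2$. Since $\epsilon\le0.001n$, every $\epsilon$-minimizer has $b_i\ge0.7$.

At the end of the bubble, the objective is at most $0.004n$ at $\mathbf p^N$, and at least $nb_i^2/4$ at any $\mathbf b$. Every $\epsilon$-minimizer then has $b_i\le0.2$.

*Step 4: Each bubble costs a constant.* In each of the $n$ falling periods, $P_l(\mathbf b)-\frac n{18}b_i^2$ is convex, because each rising period contributes a second derivative of at least $1/9$ in $b_i$. Comparing with the midpoint of $\mathbf w_l$ and $\mathbf w_{l+1}$ gives

$$G_l\ge\frac n{36}(w_{l,i}-w_{l+1,i})^2 .$$

By Step 3, these $n$ differences sum to at least $1/2$. By Cauchy–Schwarz, each bubble contributes at least $1/144$ to $\sum_lG_l$.

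After the last bubble, $\Phi_L\ge0$ and $\mathbf e_N$ has zero loss. Now (13) gives $R\ge K/144-1>R$, a contradiction. This proves the claim.

*Step 5: Counting periods.* Since $K-1\le144\rho$ and $N-1\ge N/2$, the claim gives

$$4Q<2Kn_0\,10^{(K-1)/(N-1)}\le2\cdot145\cdot301\,\rho^2\,10^{288\rho/N}.$$

Thus $\sqrt Q\le148\rho\,e^{332\rho/N}$, and so $1+\sqrt Q/N\le e^{480\rho/N}$. This says that $R\ge\Lambda_{1/2}/480-1$. Theorem 1 and Corollary 1 also give $R=\Omega(1)$ for $Q\ge1$. Together, these prove (8).

*The converse.* Apply Lemma 2 with $\varphi(\mathbf z)=\frac\beta2\|\mathbf z\|_2^2$ and $\mathbf D=\beta\mathbf I$. Both conditions are immediate. The minimum of $\varphi$ over the representations of a portfolio $\mathbf b$ equals $\frac\beta2\|\mathbf b\|_2^2$ up to a constant, and the prediction in (6) fades. The strategy therefore follows $\frac\beta2\|\mathbf b\|_2^2$. Its regret is at most

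$$\frac\beta2+90N\log\left(1+\frac{32Q}{\beta N}\right)+O\left(1+\log(1+Q)\right),$$

which is $O(\Lambda_{1/2})$ for $\beta=\min\{N,\sqrt Q\}$. □
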